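# Identifiability of selected latent variables in multiple mixed-outcome models

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Latent variables for continuous and ordinal outcomes can be selected by starting with one candidate per outcome and setting latent variances and covariate effects to zero. We ask which of the resulting models are identifiable. For independent Gaussian errors and free unit lower triangular loadings, we answer this for every zero pattern and almost all parameter values. Local identifiability is equivalent to two counting conditions. Global identifiability holds exactly when, in addition, certain explicit quadratic forms have a common linear factor. We deduce a Ledermann bound with covariates, and show that two covariates with sparse effects can identify $p-1$ latent variables from $p$ outcomes. If there is no manifest variable and all counts but the last are strict, the true pattern is generically the unique most parsimonious one, and BIC over a compact parameter set selects it consistently. A published model for the World Values Survey is shown to be unidentified in three directions.

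Key words: generic identifiability, Ledermann bound, MIMIC model, ordinal outcomes, selection of latent variables

## 1 Introduction

Zhou *et al.* (2014) proposed to model $p$ mixed outcomes by up to $p$ candidate latent variables, each regressed on covariates, and to penalize the latent variances and the regression coefficients. Each candidate ends as a latent variable, a random effect, a manifest variable or zero, and the surviving pattern is then interpreted. Their triangular loading matrix removes rotations. It need not separate the latent variances from the error variances, however, and their large sample theory assumes a nonsingular expected Hessian. In their application, seven candidates survive for nine outcomes, whereas ordinary factor analysis can identify at most five. This raises the question of which patterns the selection may safely return.

Existing work treats special cases or gives sufficient conditions. Without covariates, $q$ unrestricted factors are generically locally identified up to the bound of Ledermann (1937), and globally identified strictly below it (Shapiro, 1985; Bekker & ten Berge, 1997). Frühwirth-Schnatter *et al.* (2023) allow triangular loadings with arbitrary leading rows, and their counting rule requires $p\ge 2q+1$. For sparse loadings, Drton *et al.* (2023) bound the model dimension, and Sturma *et al.* (2025) give sufficient graphical criteria. Covariates enter the latent means in the multiple-indicator multiple-cause (MIMIC) model (Jöreskog & Goldberger, 1975; Ledolter & Abraham, 1976), for which sufficient rules are available (Bollen & Davis, 2009). Ni (2026) obtains identification from covariates that act on the latent precision instead. We know of no exact criterion that covers zeros in both the latent variances and the covariate effects.

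We give such a criterion for all $2^{p(m+1)}$ patterns with $m$ covariates. It is necessary and sufficient for generic global identifiability, including the just-identified cases in which counting alone cannot decide. We also give conditions under which the pattern itself is determined by the data. Nguyen & Hirose (2026) show that BIC in Gaussian factor analysis settles among the least complex optimal models. Consistency for the pattern requires that there be only one such model, and this is what we prove.

Three devices in the proofs are borrowed. The rank count is a nested case of the theorem of Rado (1942). The uniqueness argument adapts the tangency method for secant varieties (Chiantini & Ciliberto, 2002; Massarenti & Mella, 2022). Second solutions are constructed by bifurcation from a simple zero eigenvalue (Crandall & Rabinowitz, 1971).

Section 2 describes the model, and Section 3 defines the conditions. Section 4 states the theorems. Section 5 gives examples, Section 6 revisits the World Values Survey, and Section 7 concludes. The theorems are proved in the Appendix.

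## 2 The model and its selection patterns

Let
$$U=\beta X+\alpha\xi+\varepsilon,\qquad \xi=\gamma Z+e, \tag{2.1}$$
where $\alpha$ is a $p\times p$ unit lower triangular matrix and $\gamma$ is $p\times m$. The errors $e\sim N(0,\Sigma_e)$ and $\varepsilon\sim N(0,\Sigma_\varepsilon)$ are independent of each other and of $(X,Z)$. Here $\Sigma_e=\mathrm{diag}(s_j)$ with $s_j\ge0$, and $\Sigma_\varepsilon=\mathrm{diag}(\psi_j)$ with $\psi_j>0$. A continuous outcome is $Y_j=U_j$. An ordinal outcome records which of at least two intervals, with unknown thresholds, contains $U_j$. It has $\psi_j=1$ and no intercept. The nonconstant covariates are bounded and have a nonsingular covariance matrix.

The *pattern* of $\theta=(\alpha,\Sigma_e,\gamma,\Sigma_\varepsilon)$ is $P=(S,G)$, where
$$S=\{j:s_j>0\},\qquad G=\{(j,c):\gamma_{jc}\ne0\}.$$
Let $T$ be the complement of $S$. Let $M$ consist of the $j\in T$ for which row $j$ of $\gamma$ is nonzero; these index the manifest variables. For $j\in T\setminus M$, the variable $\xi_j$ is zero. We call column $j$ of $\alpha$ *idle* in that case, and do not count it as a parameter. The parameters with pattern $P$ form an open set $\Theta(P)$ of dimension
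$$\kappa(P)=p+|S|+|G|+\sum_{j\in S\cup M}(p-j).$$

Given the covariates, $U$ is normal with mean $\beta X+\Pi Z$ and covariance $\Sigma$, where
$$\Pi=\alpha\gamma,\qquad \Sigma=\alpha\Sigma_e\alpha'+\Sigma_\varepsilon .$$
Two parameters are *equivalent* if they give the same $(\Pi,\Sigma)$.

This definition, with all $\psi_j$ free, also covers ordinal outcomes. Each univariate margin is a normal or probit regression, and each bivariate orthant probability has a positive derivative in the correlation. Hence the observed law determines $\beta,\Pi,\Sigma$ and the thresholds exactly up to the scales of the ordinal $U_j$, and the standardized reduced form has nonsingular information. Rescaling $U$ by a positive diagonal matrix $\Lambda$ sends $\theta$ to $(\Lambda\alpha\Lambda^{-1},\Lambda\Sigma_e\Lambda,\Lambda\gamma,\Lambda\Sigma_\varepsilon\Lambda)$ and preserves its pattern. Exactly one rescaling of the ordinal coordinates makes their $\psi_j$ equal to 1. Thus equivalence classes in the mixed model correspond to those just defined, and so do exceptional null sets.

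A property is *generic* if it holds outside a Lebesgue null set. We call $P$ *locally identified* if a generic $\theta\in\Theta(P)$ is isolated among its equivalents in $\Theta(P)$. We call $P$ *identified* if a generic $\theta$ has no other equivalent in $\Theta(P)$.

## 3 Restrictions imposed by a pattern

### 3.1. Counting the restrictions

If $\Sigma_\varepsilon$ were known, one could attempt to recover the other parameters by eliminating the outcomes in order. Every zero in the pattern then becomes an equation for $\Sigma_\varepsilon$. A zero attached to $\xi_j$ says nothing about $\psi_l$ for $l>j$, so the equations must be counted separately for each final segment of the outcomes.

Write $[i,k]=\{i,\dots,k\}$ and $M_{<j}=M\cap[1,j-1]$. Let $C_j=\{c:(j,c)\notin G\}$ index the covariates excluded from $\xi_j$. For a set $R$ of rows, let $\nu_j(R)$ be the largest number of elements of $G\cap(R\times C_j)$ with no two in the same row or column. This is the generic rank of the submatrix $\gamma[R,C_j]$ (Edmonds, 1967). Define
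$$r_i=\sum_{t\in T,\ t\ge i}(p-t+1)+\sum_{j>i}\big\{\nu_j(M_{<i}\cup[i,j-1])-\nu_j(M_{<j})\big\}. \tag{3.1}$$
The *surplus* at $i$ is $\Delta_i=r_i-(p-i+1)$, and we put $r_{p+1}=\Delta_{p+1}=0$.

**Condition 1.** $\nu_j(M_{<j})=|M_{<j}|$ for every $j$.

**Condition 2.** $\Delta_i\ge0$ for every $i$.

Since $r_p\le1$, Condition 2 forces $p\in T$ and $\Delta_p=0$.

### 3.2. Just-identified blocks

Under Condition 2, a *block* is an interval $[i,k]$ with $\Delta_i=\Delta_{k+1}=0$ and no zero surplus in between. Let $\delta_j$ denote the $j$th unit vector, and define
$$W_j=\big\{w\in\mathbb R^p:\ w_l=0\text{ for }l>j,\ \ (s_1w_1,\dots,s_jw_j)'\in\mathrm{col}\,\gamma[[1,j],C_j]\big\}, \tag{3.2}$$
where col denotes column space. For a block $[i,k]$, let $V_j$ consist of the restrictions to $[i,k]$ of those $w\in W_j$ that vanish beyond $k$. The *forms of the block* are the linear combinations of the quadratic forms $x_j\,w'x$, with $w\in V_j$ and $j\ge i$.

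**Condition 3.** For generic $(\Sigma_e,\gamma)$, the forms of each block have a common linear factor.

Equivalently, in each block one of the following holds:

(a) all nonzero $V_j$ are the same line;

(b) for some $h$, all nonzero $V_j$ with $j\ne h$ are the line spanned by $\delta_h$.

Each alternative is algebraic in $(\Sigma_e,\gamma)$, so it holds either generically or only on a null set. Condition 3 can therefore be checked, with probability one, by linear algebra at a single random point. It always holds for a block of length one. Conditions 1 and 2 require $O(p^2)$ bipartite matchings.

## 4 Identifiability and large sample properties

**Theorem 1** *At a generic $\theta\in\Theta(P)$, the equivalent parameters in $\Theta(P)$ form locally a manifold of dimension*
$$\sum_{j=1}^p\{|M_{<j}|-\nu_j(M_{<j})\}+\max_{1\le i\le p+1}(-\Delta_i).$$
*In particular, $P$ is locally identified if and only if Conditions 1 and 2 hold.*

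**Theorem 2** *A pattern is identified if and only if Conditions 1–3 hold. If Conditions 1 and 2 hold but Condition 3 fails, every parameter in some nonempty open subset of $\Theta(P)$ has a second equivalent in $\Theta(P)$.*

These results compare parameters with the same pattern. Selection also compares different patterns.

**Theorem 3** *Suppose that $M=\emptyset$ and Condition 2 holds. Let $i^\ast$ be the first index with zero surplus. For generic $\theta\in\Theta(P)$, every equivalent $\tilde\theta$ whose pattern satisfies $\kappa(\tilde P)\le\kappa(P)$ has the same zeros as $\theta$ in $s_j$ and in row $j$ of $\gamma$, for all $j<i^\ast$. If $i^\ast=p$, then $\tilde\theta=\theta$.*

Now take $n$ independent and identically distributed observations. Let $\mathcal K$ be a compact set of values of all parameters, including $\beta$ and the thresholds, that contains the true value. Let $\ell_n(\tilde P)$ be the maximum log-likelihood over the points of $\mathcal K$ that have at least the zeros prescribed by $\tilde P$.

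**Theorem 4** *Suppose that the true parameter is generic in $\Theta(P)$, that $M=\emptyset$, that $\Delta_p=0$, and that $\Delta_i>0$ for $i<p$. If $\hat P$ maximizes $\ell_n(\tilde P)-\tfrac12\kappa(\tilde P)\log n$ over all patterns, then $\Pr(\hat P=P)\to1$.*

Thus, with probability tending to one, the estimator after selection equals the maximum likelihood estimator that knows the pattern. The competing patterns need not be identified.

## 5 Examples

**Dense covariate effects.** Let $S=[1,q]$ and $G=[1,q]\times[1,m]$, with $q\ge1$ and $\tau=p-q\ge1$. The pattern is locally identified if and only if
$$\tfrac12\tau(\tau+1)+\tau\min(m,q)\ \ge\ p. \tag{5.1}$$
It is identified if and only if (5.1) is strict, or equality holds with $\tau=1$ or $(p,q,m)=(3,1,0)$. For $m=0$, (5.1) is the Ledermann bound.

To verify this, put $a=q-i+1$. For $i\le q$, (3.1) gives
$$\Delta_i=\tfrac12\tau(\tau-1)+\tau\min(m,a)-a,$$
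and $\Delta_i>0$ for $q<i<p$. If $\tau=1$, Condition 2 means $m\ge q$, and all blocks then have length one. If $\tau\ge2$, the displayed expression is concave in $a$ and positive at $a=0$. Hence Condition 2 reduces to $\Delta_1\ge0$, which is (5.1).

A block other than $\{p\}$ then occurs only when $\Delta_1=0$, and it is $[1,p-1]$. Its forms include $x_{q+1}^2$. They also include $x_{q+2}^2$ if $\tau\ge3$, and a form $x_pw'x$ with $w$ supported on $S$ if $m\ge1$. Either excludes a common factor. In the remaining case $p=3$, and the forms are spanned by $x_2^2$ and $x_2x_3$.

**Sparse covariate effects.** Let $p\ge3$ and $S=[1,p-1]$, with $\xi_p=0$. Let the odd-numbered latent variables depend only on $Z_1$, and the even-numbered ones only on $Z_2$. For $i\le p-2$,
$$r_i=1+(p-1-i)+2,$$
so $\Delta_i=1$. Also $\Delta_{p-1}=\Delta_p=0$, and both blocks have length one. Thus two covariates identify $p-1$ latent variables, the largest number that Condition 2 permits. By (5.1), dense effects would require $p-1$ covariates.

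**Random effects only.** Let $G=\emptyset$, and list the numbers $p+1-t$, $t\in T$, as $t_1<t_2<\cdots$. Condition 2 says that $\sum_{t_a\le k}t_a\ge k$ for every $k\le p$, which is the completeness criterion of Brown (1961). Condition 3 says that each block contains exactly one element of $T$.

Condition 2 gives $t_a\le1+t_1+\dots+t_{a-1}$, so $t_a\le2^{a-1}$ and $p\le2^{|T|}-1$. Taking the $t_a$ to be the powers of two up to $p$ satisfies both conditions. The largest identified number of random effects is therefore exactly
$$p-\lceil\log_2(p+1)\rceil .$$

**Equal counts, different answers.** Let $p=4$, $m=3$ and $S=\{1,2,3\}$. Consider
$$G_1=\{(1,1),(2,1),(3,3)\},\qquad G_2=\{(2,1),(4,1),(1,2),(2,2),(3,2),(3,3)\}.$$
Both satisfy Condition 1 and have $(\Delta_1,\dots,\Delta_4)=(0,1,0,0)$. In the block $[1,2]$, the first pattern has $V_3=V_4$, so it is identified. For the second, $V_3$ is spanned by $(0,1)$ and $V_4$ by $(\gamma_{12}/s_1,\gamma_{22}/s_2)$. It is locally identified but not identified.

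## 6 Application to the World Values Survey

The model selected by Zhou *et al.* (2014) has $p=9$ and
$$S=\{1,2,3,5,6,7,8\},\qquad G=\{(2,5),(5,6)\},$$
so that income drives $\xi_2$ and job freedom drives $\xi_5$. Formula (3.1) gives
$$(\Delta_1,\dots,\Delta_9)=(9,10,4,5,0,-3,-2,-1,0).$$
By Theorem 1, the equivalent parameters generically form a three-dimensional family.

The source of the failure is visible directly. The variables $\xi_6,\xi_7,\xi_8$ and $\varepsilon_6,\dots,\varepsilon_9$ enter only through a $4\times4$ covariance matrix, which has 10 distinct entries but 13 parameters. Consistently with this, the three largest standard deviations reported for the error variances (2.330, 1.188 and 1.732) belong to outcomes 6, 7 and 8.

The two substantive constructs fare better. Their loading vectors are proportional to the income and job freedom columns of $\Pi$. They are therefore identified, apart from the positive scale of the entries for the ordinal ninth outcome.

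In contrast, the first simulation design of that paper has $p=4$, $S=\{1,2\}$ and $G=\{(1,1),(2,2)\}$. Its surpluses are $(4,2,1,0)$. Theorems 2–4 apply to this pattern, although two factors on four outcomes exceed the classical bound.

## 7 Discussion

Conditions 1–3 decide whether a selected model is identified, using only its zeros and the order of the outcomes. They can be checked before the estimates are interpreted.

The results are generic, and they concern free triangular loadings with independent Gaussian errors. The hypotheses of Theorems 3 and 4 are sufficient, and we do not claim that they are necessary. Some restriction on manifest variables is needed. For $p=m=2$ and $S=\emptyset$, the two patterns that omit only $\gamma_{21}$ or only $\gamma_{22}$ have equal size and surpluses $(1,0)$, yet both reproduce a generic $\Pi$. Finally, Theorem 4 concerns an exhaustive search, and makes no assertion about the SCAD algorithm of Zhou *et al.* (2014).

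## Appendix

### A.1 Notation and basic identities

The exceptional sets below are semialgebraic. We use three standard facts (Bochnak *et al.*, 1998). Such a set is null exactly when it has empty interior. It is a finite union of smooth strata. A semialgebraic relation admits a selection that is smooth off a lower-dimensional set.

Keep the idle columns of $\alpha$ as dummy coordinates, which may be chosen generically. Put $F_i=\mathrm{span}(\delta_i,\dots,\delta_p)$ and $B=\alpha^{-1}$. The columns $b_u\in\delta_u+F_{u+1}$ of $B$ then vary independently. Let
$$\mathcal A=\{A\text{ strictly lower triangular}:(A\gamma)_{jc}=0\text{ for }(j,c)\notin G\}.$$
For generic $\gamma$, Condition 1 says that $A\in\mathcal A$ and $A\Sigma_e=0$ force $A$ to vanish outside the idle columns.

Let $\tilde\theta$, of any pattern, be equivalent to $\theta$. Define
$$d_u=\psi_u-\tilde\psi_u,\qquad H(d)=\sum_u d_ub_ub_u',\qquad L=I-A=\tilde\alpha^{-1}\alpha .$$
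Equivalence says that
$$\tilde\gamma=L\gamma,\qquad L\{\Sigma_e+H(d)\}=\tilde\Sigma_e(L')^{-1}. \tag{A.1}$$
The last matrix is upper triangular with diagonal $\tilde\Sigma_e$.

Suppose now that $\tilde\theta\in\Theta(P)$, so that $A\in\mathcal A$. If $d=0$, then $L\Sigma_e$ is both upper and lower triangular. Hence $A\Sigma_e=0$ and $\tilde\Sigma_e=\Sigma_e$, and Condition 1 gives $\tilde\theta=\theta$.

For general $d$, multiply row $j$ of the second equation in (A.1) by $w\in W_j$. The right side gives $\tilde s_jw_j$, which is zero because $s_jw_j=0$. By (3.2), the term $\delta_j'L\Sigma_ew$ is a combination of the $\tilde\gamma_{jc}$ with $c\in C_j$, so it too is zero. Since $LB=\tilde B$, we obtain the exact identity
$$\sum_u d_u\,\tilde B_{ju}\,w'b_u=0\qquad(w\in W_j). \tag{A.2}$$
It also holds with $\theta$ and $\tilde\theta$ interchanged.

### A.2 Proof of Theorem 1

Identify a quadratic form $f$ with the linear functional on symmetric matrices given by $f(xx')=f(x)$. Write $f(x,y)$ for its symmetric bilinear form. Define
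$$Q=\bigoplus_j\{x_j\,w'x:w\in W_j\},$$
$$\mathcal T=\{A\Sigma_e+\Sigma_eA'+E:\ A\in\mathcal A,\ E\text{ diagonal and supported on }S\}.$$
The sum defining $Q$ is direct because $x_j$ is the last variable in every monomial of its $j$th term.

The rows of the lower triangle of an element of $\mathcal T$ vary independently, and the annihilator of the possible $j$th rows is $W_j$. Hence $Q$ is the annihilator of $\mathcal T$.

In $W_j$, the coordinates in $T\cap[1,j]$ are free. The other coordinates come from vectors in $\mathrm{col}\,\gamma[[1,j],C_j]$ that vanish on $M_{<j}$. For $j\ge i$, the projection of $W_j$ on $[i,j]$ therefore has generic dimension
$$|T\cap[i,j]|+\nu_j(M_{<i}\cup[i,j-1])-\nu_j(M_{<j}).$$
Summing over $j$ shows that the restrictions of $Q$ to $F_i$ form a space $Q|F_i$ of dimension $r_i$.

Let $J$ be the matrix $\{f(b_u)\}$, with rows indexed by a basis of $Q$ and columns by $u$. As $b_i$ varies, column $i$ spans a space of dimension $r_i$, and these spaces decrease with $i$. Choose $b_p,\dots,b_1$ generically in turn. The rank $\rho_i$ of columns $i,\dots,p$ satisfies
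$$\rho_i=\min(\rho_{i+1}+1,r_i),\qquad \rho_{p+1}=0.$$
Thus $J$ has nullity $\max_i(-\Delta_i)$.

Consider a tangent direction in which $\alpha$, $\Sigma_e$ and $\psi$ change by $\alpha A$, $E$ and $-d$. It fixes $\Pi$ exactly when $\gamma$ changes by $-A\gamma$, which requires $A\in\mathcal A$. It fixes $\Sigma$ exactly when
$$H(d)=A\Sigma_e+\Sigma_eA'+E.$$
The possible $d$ therefore form the kernel of $J$. The directions with $d=0$ have $E=0$ and $A\Sigma_e=0$. Apart from idle columns, they contribute $|M_{<j}|-\nu_j(M_{<j})$ dimensions in row $j$. The constant rank theorem completes the proof. ∎

We record a consequence. Under Condition 2, the columns of $J$ are generically independent. For a block $[i,k]$, a form in $Q$ that vanishes at $b_{k+1},\dots,b_p$ then vanishes on $F_{k+1}$. The forms of the block are exactly the members of $Q|F_i$ that vanish on $F_{k+1}$. They have dimension $k-i+1$, and their *block matrix* $\{f(b_u)\}_{u\in[i,k]}$ is generically nonsingular.

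### A.3 Where equivalent parameters can differ

**Lemma 1** *Assume Conditions 1 and 2, and let $\kappa(\tilde P)\le\kappa(P)$. For generic $\theta\in\Theta(P)$ and every equivalent $\tilde\theta\in\Theta(\tilde P)$, either $d=0$, or the support of $d$ is $[i,p]$ with $\Delta_i=0$.*

*Proof.* Let $\mathcal M$ and $\tilde{\mathcal M}$ be the sets of pairs $(\alpha\Sigma_e\alpha',\alpha\gamma)$ for the two patterns. Condition 1 gives
$$\dim\mathcal M=\kappa(P)-p\ge\dim\tilde{\mathcal M}.$$
Both sets are invariant under $(\Gamma,\Pi)\mapsto(g\Gamma g',g\Pi)$, for unit lower triangular $g$.

Suppose that a set $K\neq\emptyset$ occurs as the support of $d$ for a set of $\theta$ of positive measure. By invariance, for all $(y,B)$ in an open set, with $y\in\mathcal M$ and $B$ unit lower triangular, there are nonzero $d_u$ such that
$$\tilde y=y+\sum_{u\in K}d_u(b_ub_u',0)\in\tilde{\mathcal M}.$$
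After shrinking the open set, $d$ is a smooth function of $(y,B)$, and $\tilde y$ stays in one smooth stratum $\mathcal N$. After applying some $g$, the open set contains a point with $y=(\Sigma_e,\gamma)$ and $(\Sigma_e,\gamma,B)$ generic. The tangent vectors to $\mathcal M$ at this $y$ whose second component is zero form $\mathcal T\times\{0\}$.

Let $\mathcal Y$ be the span of the $(b_ub_u',0)$, $u\in K$. Since $J$ has rank $p$, the space $\mathcal Y$ meets the tangent space $T_y\mathcal M$ only at zero. The derivative of $\tilde y$ in $y$ sends each tangent vector to itself plus an element of $\mathcal Y$, so it is injective. Because $\dim\mathcal N\le\dim\mathcal M$, its image is all of $T_{\tilde y}\mathcal N$. Hence
$$T_{\tilde y}\mathcal N\subset T_y\mathcal M+\mathcal Y .$$
Let $i=\min K$, and differentiate $\tilde y$ in $b_i$. As $d_i\ne0$,
$$b_iz'+zb_i'\in\mathcal T+\mathrm{span}(b_ub_u':u\in K)\qquad(z\in F_{i+1}).$$
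So every form in $Q$ that vanishes at all $b_u$, $u\in K$, has zero derivative at $b_i$ along $F_{i+1}$.

Let $f_1,f_2\in Q$ vanish at $b_u$ for $u\in K\setminus\{i\}$. Apply the last conclusion to $f_1(b_i)f_2-f_2(b_i)f_1$, for all $b_i$ in an open set. It follows that $f_1$ and $f_2$ are linearly dependent on $F_i$. Thus $|K|-1$ linear conditions reduce $Q|F_i$ to dimension at most one, and
$$r_i\le|K|\le p-i+1\le r_i .$$
Equality holds throughout, as claimed. ∎

### A.4 Proof of Theorem 2: sufficiency

Assume Conditions 1–3. The map $\theta\mapsto(\Pi,\Sigma)$ is an immersion off a null set. The parameters equivalent to a member of a given lower-dimensional set therefore form a null set. Hence, for generic $\theta$, every equivalent $\tilde\theta\in\Theta(P)$ is also generic.

By Section A.1, it suffices to show that $d=0$. Otherwise, by Lemma 1, the first index $i$ with $d_i\ne0$ starts a block $[i,k]$. For $w\in V_j$, identity (A.2) then involves only $u\in[i,k]$.

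In case (a) of Condition 3, let $w$ span the common line, and let $R=\{j:V_j\ne0\}$. Then $|R|=k-i+1$, and $R$ depends only on the pattern. The block matrix is $B[R,[i,k]]\,\mathrm{diag}(w'b_u)$, so both factors are generically nonsingular. Hence $\tilde B[R,[i,k]]$ is nonsingular too. Identity (A.2) gives $d_u\,w'b_u=0$ on the block, and so $d_i=0$.

In case (b), put $z_u=d_u\tilde B_{hu}$. Identity (A.2) for $j=h$ gives
$$\sum_{u=i}^k z_u\,w'b_u=0\qquad(w\in V_h).$$
For $j\ne h$ with $V_j\ne0$, the corresponding space for $\tilde\theta$ is also spanned by $\delta_h$. The interchanged identity therefore gives
$$\sum_{u=i}^k z_uB_{ju}=0 .$$
Together these say that $\sum_uz_u\,(f/x_h)(b_u)=0$ for every form $f$ of the block. The block matrix is $\{(f/x_h)(b_u)\}\,\mathrm{diag}(B_{hu})$, and both factors are generically nonsingular. Thus $z=0$ and $\tilde B_{hi}\ne0$, so again $d_i=0$. Both cases contradict the choice of $i$. ∎

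### A.5 Proof of Theorem 2: necessity

Call a space of real quadratic forms *degenerate* if it has a common linear factor, or if it equals $\mathrm{Sym}^2\mathcal U$ for a two-dimensional space $\mathcal U$ of linear forms.

**Lemma 2** *Let $\mathcal R$ be a nondegenerate space with $\dim\mathcal R\ge3$. Let $F$ be a subspace with $\dim(\mathcal R|F)\ge2$. Then $\mathcal R(b)=\{f\in\mathcal R:f(b)=0\}$ is nondegenerate for generic $b\in F$.*

*Proof.* Generic points of $F$ give distinct hyperplanes $\mathcal R(b)$ of $\mathcal R$.

Suppose that $\mathcal R(b)$ has a common factor for all $b$ in an open set. Take four generic points there, with hyperplanes $\mathcal R_a$ and factors $\phi_a$. Any two of the hyperplanes span $\mathcal R$, so the factors are pairwise nonproportional. The intersection $\mathcal R_a\cap\mathcal R_c$ has dimension $\dim\mathcal R-2$ and consists of multiples of $\phi_a\phi_c$. Hence $\dim\mathcal R=3$, and $\mathcal R_a=\phi_a\mathcal U_a$ for a two-dimensional $\mathcal U_a$ containing the other three factors. Then $\mathcal U_1=\mathcal U_2=\mathrm{span}(\phi_3,\phi_4)$ contains $\phi_1$ and $\phi_2$. This gives $\mathcal R=\mathrm{Sym}^2\mathcal U_1$, a contradiction.

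Suppose instead that $\mathcal R(b)=\mathrm{Sym}^2\mathcal U_b$ on an open set. Then $\dim\mathcal R=4$, and two such hyperplanes meet in dimension two. Distinct symmetric squares of two-dimensional spaces meet in dimension at most one, again a contradiction. ∎

Conditions 1 and 2 are necessary by Theorem 1. Assume that they hold and that the forms of a block $[i,k]$ have no common factor. Then $i<k<p$. Fix a generic $(\Sigma_e,\gamma)$.

*Step 1: the start of the block.* We have $\Delta_i=0<\Delta_{i+1}$ and $r_i\ge r_{i+1}$, so $r_i=r_{i+1}$. Thus no nonzero member of $Q|F_i$ vanishes on $F_{i+1}$.

If $i+1\in T$, the $p-i\ge k-i+1$ forms $x_{i+1}x_j$, $j>i$, would span the forms of the block and give a common factor. Hence $i+1\in S$. The forms contributed by $W_i$ and $W_{i+1}$ to $Q|F_i$ are then multiples of $x_i$, so they are zero. Consequently,
$$\text{every }f\in Q|F_i\text{ vanishes on }\mathrm{span}(\delta_i,\delta_{i+1}). \tag{A.3}$$

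The forms of the block are also not a space $\mathrm{Sym}^2\mathcal U$. If they were, $\mathcal U$ would vanish on $F_{k+1}$, so no form would involve $x_p$. But a square among the forms requires some $t\in T\cap[i,k]$, and then $x_tx_p$ is among them. The forms of the block are thus nondegenerate.

*Step 2: a singular choice of $B$.* Choose $b_p,\dots,b_{i+2}$ generically in turn, and let
$$\mathcal R_u=\{f\in Q|F_i:f(b_l)=0\text{ for }l\ge u\}.$$
This space has dimension $u-i$, and $\mathcal R_{k+1}$ consists of the forms of the block. For $i<u\le k$, the restriction $\mathcal R_{u+1}|F_u$ has dimension $\Delta_u+1\ge2$. Repeated use of Lemma 2 shows that $\mathcal R_{i+2}$ is a two-dimensional space with no common factor. Its restriction to $F_{i+1}$ is also two-dimensional.

Choose $b_{i+1}$ generically. Take a basis $f,g$ of $\mathcal R_{i+2}$ with $f(b_{i+1})=0\ne g(b_{i+1})$. The ratio of two fixed basis forms is nonconstant on $F_{i+1}$, so $f$ has nonzero gradient at $b_{i+1}$. At most one member of $\mathcal R_{i+2}$, up to scale, is divisible by $x_{i+1}$, and by genericity $f$ is not that member.

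We claim that there is a real $b_i\in F_i$ with $f(b_i)=0$ at which none of
$$x_i,\qquad x_{i+1},\qquad g(x),\qquad f(x,b_{i+1})$$
vanishes. If $f$ has rank at least three, it is irreducible and indefinite. Its real zeros are then Zariski dense in the quadric, and $f$ divides none of the four polynomials.

Otherwise $f=\phi_1\phi_2$, for independent real linear forms with $\phi_1(b_{i+1})=0\ne\phi_2(b_{i+1})$. The form $\phi_2$ divides none of the four polynomials, the last of which is a nonzero multiple of $\phi_1$. A generic zero of $\phi_2$ therefore works. This proves the claim.

Scale $b_i$ to have $i$th coordinate 1, and call the resulting matrix $B_0$; its first $i-1$ columns are arbitrary. The square matrix of values of $Q|F_i$ at $b_i,\dots,b_p$ has left kernel spanned by $f$, and its columns after the first are independent. Its kernel is therefore spanned by a vector $v$ with $v_i=1$. The equation for $g$ reads $g(b_i)+v_{i+1}g(b_{i+1})=0$, so $v_{i+1}\ne0$.

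*Step 3: the second-order term.* Consider the equation
$$(I-A)^{-1}(\Sigma_e+E)(I-A')^{-1}-\Sigma_e-H(d)=0. \tag{A.4}$$
Here $d$ is supported on $[i,p]$, and the diagonal matrix $E$ on $S\cap[i,p]$. The matrix $A\in\mathcal A$ vanishes in rows before $i$, in idle columns, and in columns in $S\cap[1,i-1]$.

The left side of (A.4) is supported on $[i,p]^2$. By Condition 1, the map $(A,E)\mapsto A\Sigma_e+\Sigma_eA'+E$ is a bijection onto the elements of $\mathcal T$ supported there. These have codimension $r_i=p-i+1$, so (A.4) is a square system.

At $B_0$, its linearization at zero has cokernel spanned by $f$. Its kernel is spanned by $\zeta_0=(A,E,v)$, where
$$A\Sigma_e+\Sigma_eA'+E=H_0:=H(v).$$
Let $a_u$ and $h_u$ be the columns of $A$ and $H_0$. The quadratic term of (A.4) in the direction $\zeta_0$ is
$$\Phi=AH_0+H_0A'-A\Sigma_eA'=\sum_u(a_uh_u'+h_ua_u'-s_ua_ua_u').$$
Put $h=h_{i+1}$, and let $h^+$ be its part below position $i+1$. Then $a_{i+1}=h^+/s_{i+1}$. The term $u=i+1$ contributes
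$$\{f(h)-f(h-h^+)\}/s_{i+1}$$
to $f(\Phi)$. By (A.3), $f(h-h^+)=0$. Since $h=B_{i+1,i}\,b_i+v_{i+1}b_{i+1}$,
$$f(h)=2B_{i+1,i}\,v_{i+1}\,f(b_i,b_{i+1})\ne0 .$$

Now multiply $s_{i+1}$ and row $i+1$ of $\gamma$ by $\lambda>0$. This leaves all $W_j$ unchanged, and hence also $f$, $v$ and $H_0$. It divides $a_{i+1}$ by $\lambda$ and leaves the other columns of $A$ unchanged. Thus $f(\Phi)=c_0+c_1/\lambda$ with $c_1\ne0$, which vanishes for at most one $\lambda$. By Fubini's theorem, it suffices to find a set of $(B,\psi)$ of positive measure with a second solution whenever $f(\Phi)\ne0$.

*Step 4: the second solution.* Write $(A,E,d)=\eta\zeta$, where the $d_i$ coordinate of $\zeta$ is 1, and divide (A.4) by $\eta$. The resulting equation is smooth, and it holds at $(\eta,\zeta,B)=(0,\zeta_0,B_0)$.

Its derivative in the free coordinates of $\zeta$ maps bijectively onto the kernel of $f$. Its derivative in $\eta$ is $\Phi$, which lies outside that kernel. The implicit function theorem gives a solution $\{\eta(B),\zeta(B)\}$ for all $B$ near $B_0$. For generic $B$, the linearization of (A.4) is nonsingular, so $\eta(B)\ne0$.

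For such $B$ close to $B_0$, and all $\psi\in(1,2)^p$, define
$$\tilde\alpha=\alpha(I-A)^{-1},\qquad \tilde\Sigma_e=\Sigma_e+E,\qquad \tilde\gamma=(I-A)\gamma,\qquad \tilde\psi=\psi-d .$$
This parameter lies in $\Theta(P)$, is equivalent to $\theta$, and has $\tilde\psi_i\ne\psi_i$. The set of parameters with a second equivalent thus has positive measure. Being semialgebraic, it has nonempty interior. ∎

### A.6 Proofs of Theorems 3 and 4

For Theorem 3, Condition 1 is vacuous. By Lemma 1, $d_u=0$ for $u<i^\ast$, so the first $i^\ast-1$ columns of $H(d)$ vanish. The same columns of (A.1) give $\tilde s_j=s_j$ and $s_jA\delta_j=0$ for $j<i^\ast$. Since the rows of $\gamma$ in $T$ are zero, $\tilde\gamma=\gamma-A\gamma$ agrees with $\gamma$ in rows $1,\dots,i^\ast$. This proves the first assertion.

If $i^\ast=p$, then $\tilde\gamma=\gamma$, the columns of $\tilde\alpha$ and $\alpha$ in $S$ agree, and $\tilde s_p=d_p$. If $d_p\ne0$, the pattern of $\tilde\theta$ would be $(S\cup\{p\},G)$, which has $\kappa(P)+1$ parameters. Hence $d=0$ and $\tilde\theta=\theta$. ∎

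For Theorem 4, let $\ell_n^0$ be the log-likelihood at the true value. The set $\mathcal K$ maps to a compact subset of the reduced-form model, which is smooth and identifiable with nonsingular information. Consequently,
$$\ell_n(\tilde P)\le\ell_n^0+O_p(1)\ \text{ for every }\tilde P,\qquad \ell_n(P)\ge\ell_n^0 .$$

Fix $\tilde P\ne P$. Suppose first that no point of $\mathcal K$ allowed by $\tilde P$ gives the true law. Compactness and the uniform law of large numbers then give $\ell_n(\tilde P)\le\ell_n^0-cn$ for some $c>0$, with probability tending to one.

Otherwise, some pattern contained in $\tilde P$ carries a parameter equivalent to the true one. By Theorem 3, that pattern is $P$ or has more than $\kappa(P)$ parameters. Since $\kappa$ increases strictly under inclusion, $\kappa(\tilde P)\ge\kappa(P)+1$, and the penalty exceeds that of $P$ by at least $\tfrac12\log n$.

In both cases $P$ is preferred to $\tilde P$ with probability tending to one. There are finitely many patterns, so $\Pr(\hat P=P)\to1$. ∎
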